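# Recovery of Gaussian random fields from their rounding errors

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when the rounding errors discarded by binning determine the whole field. Consider a centered stationary Gaussian field on $\mathbb Z^N$ whose covariance tends to zero. There is a critical bin width $\delta_c\in[0,\infty]$ above which the errors, observed on the whole lattice, determine the field exactly, and below which they do not. We prove that $\delta_c=0$ if and only if Szegő's integral diverges, that is, the prediction error $\sigma$ vanishes. Otherwise $\delta_c>\sqrt{2\pi e}\,\sigma$, and this constant is the best possible in every dimension. For the spectral densities $\exp(-|\theta|^{-\beta})$ with $0<\beta<N$, the critical width is positive and finite.

## 1 Introduction

Lattice data are often modelled as a distorted copy
$$X_{\mathbf i}=\vartheta(\mathbf i)+(1+\zeta(\mathbf i))X^*_{\mathbf i},\qquad \mathbf i\in\mathbb Z^N,\tag{1.1}$$
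of a stationary field $X^*$, and are binned before any estimator is computed. With bins of width $\delta$ and origin $a_0$, one keeps $a(X_{\mathbf i})=a_0+\delta\lfloor (X_{\mathbf i}-a_0)/\delta\rfloor$ and discards the rounding error
$$Z_{\mathbf i}=(X_{\mathbf i}-a(X_{\mathbf i}))/\delta\in[0,1).$$
On a rectangle $I_{\mathbf n}$ of $\hat{\mathbf n}$ sites, Harel, Lenain and Ngatchou-Wandji [8] study the binned kernel density estimator
$$\tilde f(x)=\frac1{\hat{\mathbf n}h}\sum_{\mathbf i\in I_{\mathbf n}}K\Big(\frac{x-X_{\mathbf i}}h+\frac\delta hZ_{\mathbf i}\Big).\tag{1.2}$$
Their assumptions give $(X_{\mathbf i},Z_{\mathbf i})$ a joint density, as if $Z_{\mathbf i}$ were a separate noise, although it is a function of $X_{\mathbf i}$. We ask the reverse question: *when is the field a function of its rounding errors?* When it is, the discarded digits determine the retained ones, and with them both $\tilde f$ and the unbinned estimator.

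The effect of rounding on density estimators was studied by Hall [7]. The description of rounding errors as white noise goes back to Bennett [1]; see also Viswanathan and Zamir [19]. In the other direction, Bhandari, Krahmer and Raskar [2] and Romanov and Ordentlich [16] recover band-limited signals from their samples modulo $\delta$. These results use a spectral gap, as does the related periodicity theorem of Borichev, Sodin and Weiss [3]. Gaussian sequences and vectors are recovered with small error probability in [14] and [17]. Garban and Sepúlveda [5] find a transition for the macroscopic recovery of the planar free field. We know of no earlier criterion for exact recovery of a general stationary Gaussian field.

Our aim is to give one for fields whose covariance tends to zero. Recovery is possible for every bin width exactly when the logarithm of the spectral density is not integrable (Theorem 1). No gap and no rate of divergence are needed, and the spectrum may have a singular part. In the remaining case, recovery requires $\delta>\sqrt{2\pi e}\,\sigma$, and suitable stationary fields come arbitrarily close to this bound (Theorem 2). The constant is Poltyrev's [15] for unrestricted lattice codes. Here it is approached with zero error under the constraint of stationarity, which is the constraint defining the convolutional lattices of [18]. Theorem 3 gives explicit fields with a genuine transition.

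Section 2 contains the notation and the assumptions. The results are stated and proved in Section 3.

## 2 General assumptions

We write $|\mathbf i|=\max_k|i_k|$ and $\prec$ for the lexicographic order. The letter $\Lambda$ denotes a cube of $\mathbb Z^N$, and limits in $\Lambda$ are taken as its side tends to infinity. On $\mathbb T^N=\mathbb R^N/\mathbb Z^N$, $|\theta|$ is the sup-distance to $0$, and $e_{\mathbf j}(\theta)=e^{2\pi i\langle\mathbf j,\theta\rangle}$. Spectral densities are even, nonnegative and integrable, and we identify them with their measures. The positive constants $c,C$ may change from line to line.

(A1):

- $X^*$ is a real, centered, stationary Gaussian field, with covariance $\rho(\mathbf j)=\int e_{\mathbf j}\,d\mu$ and $\rho(\mathbf 0)>0$.
- $\rho(\mathbf j)\to0$ as $|\mathbf j|\to\infty$.

(A2):

- The functions $\vartheta$ and $\zeta$ are deterministic and tend to zero at infinity, and $1+\zeta>0$.

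The second part of (A1) holds under the mixing assumption of [8], and whenever $\mu$ has a density. It cannot be dropped from Theorem 1, as the field $X^*_{\mathbf i}=X^*_{\mathbf 0}$ shows. Assumption (A2) is used only in Corollary 1.

Let $s$ be the density of the absolutely continuous part of $\mu$. The Szegő theorem of Helson and Lowdenslager [9] states that
$$\sigma^2:=\exp\int_{\mathbb T^N}\log s\,d\theta=\operatorname{Var}(X^*_{\mathbf 0}\mid X^*_{\mathbf j},\ \mathbf j\prec\mathbf 0).\tag{2.1}$$
Let $\Sigma_A$ be the covariance matrix of $(X^*_{\mathbf i})_{\mathbf i\in A}$. Its determinant is a product of successive conditional variances. Hence, when $\sigma>0$,
$$|\Lambda|^{-1}\log\det\Sigma_\Lambda\to\log\sigma^2.\tag{2.2}$$

**The critical width.** Let $Z^*$ be the rounding errors of $X^*$. Knowing them amounts to knowing $X^*\bmod\delta$. Call $\mu$ *$\delta$-recoverable* if $X^*=\Phi(X^*\bmod\delta)$ almost surely for some measurable $\Phi$.

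This property passes to every spectral measure $\mu'\le\mu$. Indeed, write $X^*=X'+X''$ with independent Gaussian fields, $X'$ having spectral measure $\mu'$. Then $X'=\Phi((X'+X'')\bmod\delta)-X''$, and Fubini's theorem allows us to fix $X''$. Moreover, $\mu$ is $\delta$-recoverable exactly when $\mu/\delta^2$ is $1$-recoverable. So there is $\delta_c(\mu)\in[0,\infty]$ such that recovery holds for $\delta>\delta_c$ and fails for $\delta<\delta_c$.

**Entropies.** We write $\mathsf H$, $\mathsf h$ and $\mathsf I$ for Shannon entropy, differential entropy and mutual information. For a Gaussian vector $V$ with covariance $\Sigma$, put
$$\mathsf H(\Sigma)=\mathsf H(V\mid V\bmod 1)<\infty .$$
This quantity does not depend on the mean, and it is subadditive over blocks of coordinates. It is nondecreasing in $\Sigma$, as one sees by conditioning on an added independent Gaussian vector. For invertible $\Sigma$ it equals $\mathsf h(V)-\mathsf h(V\bmod1)$ and is continuous in $\Sigma$. By subadditivity,
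$$\mathsf H(\mu):=\lim_\Lambda\frac{\mathsf H(\Sigma_\Lambda)}{|\Lambda|}\le\frac{\mathsf H(\Sigma_A)}{|A|}\tag{2.3}$$
for every finite $A$ that tiles $\mathbb Z^N$ by translations. When $\sigma>0$, (2.2) gives the entropy rate of the rounding errors:
$$\mathsf h_\delta(\mu):=\lim_\Lambda\frac{\mathsf h(Z^*_\Lambda)}{|\Lambda|}=\log\frac{\sqrt{2\pi e}\,\sigma}{\delta}-\mathsf H(\mu/\delta^2).\tag{2.4}$$
It is at most $\mathsf h(Z^*_{\mathbf 0})<0$. It is nondecreasing in $\mu$, because convolution on a torus cannot decrease entropy.

We also use the differentiation theorem [13, Theorem 2.12]. For finite measures $\lambda,\mu$ on $\mathbb T^N$ and closed Euclidean balls $B(\theta,r)$, the ratio $\lambda(B(\theta,r))/\mu(B(\theta,r))$ has a finite limit as $r\to0$, for $\mu$-almost every $\theta$. The limit is $d\lambda/d\mu$ when $\lambda\ll\mu$.

## 3 Main results

In the lemmas, in Proposition 1 and in the proofs of Theorems 1 and 2, we write $X,Z$ for $X^*,Z^*$.

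### 3.1 The critical width and Szegő's integral

**Theorem 1** *Assume (A1).*

1. *One has $\delta_c=\inf\{\delta>0:\mathsf H(\mu/\delta^2)=0\}$, and $\delta_c$ depends on $\mu$ only through $s$.*
2. *The rounding errors determine $X^*$ for every $\delta>0$ if and only if $\int\log s\,d\theta=-\infty$.*
3. *If $\sigma>0$, then $\delta_c>\sqrt{2\pi e}\,\sigma$.*

The theorem follows from two lemmas, which treat the singular part of the spectrum, and a proposition, which treats the rest. The first lemma is a version on $\mathbb T^N$ of the harmonic-analytic step in Host's theorem on pairwise independent joinings [10]. The decay of $\rho$ permits a direct proof.

**Lemma 1** *Assume (A1). Let $(\theta_1,\theta_2,\theta_3)$ be exchangeable random elements of $\mathbb T^N$ with constant sum $z$, such that $(\theta_1,\theta_2)$ has a density with respect to $\mu\otimes\mu$. Then the law of $\theta_1$ is absolutely continuous with respect to Lebesgue measure.*

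*Proof.* Put $m_\theta(r)=\mu(B(\theta,r))$ for $0<r<1/8$. For each $t$, apply the differentiation theorem to $\mu$ and its image under $\theta\mapsto z-t-\theta$. It shows that $m_{z-t-\theta}/m_\theta$ is bounded in $r$ for $\mu$-almost every $\theta$. By Fubini's theorem and exchangeability, all the ratios $m_{\theta_j}/m_{\theta_k}$ are almost surely bounded in $r$.

Boundedness of both $m_\theta/m_{\theta'}$ and its inverse defines a Borel equivalence relation on the support of $\mu$. Since $\theta_1$ and $\theta_2$ are equivalent and have a joint density, the class of $\theta_1$ almost surely has positive $\mu$-measure. There are only countably many such classes.

The probability space is therefore covered, up to a null set, by countably many symmetric events on which, for $j=1,2,3$,
$$C^{-1}m\le m_{\theta_j}\le Cm$$
for a fixed function $m$, and the marginal $\mu$-density at $\theta_j$ is at most $C$. It suffices to prove the lemma conditionally on one such event. The common marginal is then $\nu=p\mu$ with $p$ bounded, and $(\theta_1,\theta_2)$ has a density $w$ with respect to $\nu\otimes\nu$. We have
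$$\nu^{*3}(B(z,r))\ge E\,\frac{\nu(B(\theta_3,r))}{w(\theta_1,\theta_2)}\ge c\,m(r)\tag{3.1}$$
for small $r$. The last inequality follows from Fatou's lemma, since $\nu(B(\theta_3,r))/m_{\theta_3}(r)\to p(\theta_3)>0$.

Let $b$ be the indicator of $B(0,2r)$. Covering this ball by a bounded number of balls of radius $r/2$ gives
$$A(r):=\sum_{\mathbf j}|\hat b(\mathbf j)|^2|\hat\nu(\mathbf j)|^2=\|b*\nu\|_2^2\le Cr^N\!\int\nu(B(x,r))\,d\nu(x)\le Cr^Nm(r).$$
Since $b*b\ge cr^N$ on $B(0,r)$, (3.1) yields
$$A(r)\le C\int b*b(x-z)\,d\nu^{*3}(x)\le C\sum_{\mathbf j}|\hat b(\mathbf j)|^2|\hat\nu(\mathbf j)|^3 .$$
Approximating $p$ by trigonometric polynomials in $L^1(\mu)$ shows that $\hat\nu(\mathbf j)\to0$. Thus $C|\hat\nu(\mathbf j)|\le1/2$ outside a fixed finite set, and so $A(r)\le C'\hat b(\mathbf 0)^2$. As $r\to0$, $\hat b(\mathbf j)/\hat b(\mathbf 0)\to1$. Hence $\sum|\hat\nu(\mathbf j)|^2<\infty$, and $\nu$ has a density. ∎

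We next describe the conditional law on a cube. Write $X_\Lambda=Bg$, where $g$ is standard normal in $\mathbb R^d$ and $B$ is injective. Then $L=B^{-1}(\mathbb Z^\Lambda)$ is a discrete subgroup of $\mathbb R^d$, and observing $Z_\Lambda$ amounts to observing the coset $g+\delta L$. The conditional law gives the points of this coset masses proportional to their Gaussian densities. Put
$$\phi_\delta(g)=\log\sum_{l\in L}\exp\big(\tfrac12\|g\|^2-\tfrac12\|g+\delta l\|^2\big).$$
Then $0\le\phi_\delta\le\|g\|^2/2+C$, and
$$\mathsf H(\Sigma_\Lambda/\delta^2)=E\phi_\delta(g),\qquad E(g\mid Z_\Lambda)=\nabla u(g),\qquad u(g)=\tfrac12\|g\|^2-\phi_\delta(g).\tag{3.2}$$
The fact that this conditional mean is a gradient is what allows us to use Lemma 1.

Let $f\mapsto X(f)$ be the complex-linear isometry defined on $L^2(\mu)$ by $X(e_{\mathbf j})=X_{\mathbf j}$. Put $R(f)=X(f)-E(X(f)\mid Z)$.

**Lemma 2** *Assume (A1) and let $\delta>0$. If $f\in L^2(\mu)$ vanishes outside a Lebesgue-null set $S$, then $R(f)=0$.*

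*Proof.* We use Wick products and the chaos decomposition [11]. For $k\ge2$, define the bounded multilinear form
$$\mathcal T(f_0,\dots,f_k)=E\big[E(X(f_0)\mid Z)\ {:}X(f_1)\cdots X(f_k){:}\big].$$
In (3.2), both $u$ and $\nabla u$ are square integrable. Gaussian integration by parts gives
$$E\big[\partial_{a_0}u\ {:}g_{a_1}\cdots g_{a_k}{:}\big]=E\big[u\ {:}g_{a_0}g_{a_1}\cdots g_{a_k}{:}\big],$$
which is symmetric in all $k+1$ indices. Letting $\Lambda$ increase to $\mathbb Z^N$ and using martingale convergence, we see that $\mathcal T$ is symmetric. By stationarity, it is unchanged when all its arguments are multiplied by the same $e_{\mathbf j}$.

By the $L^2$ bound for Wick products, there is $\kappa\in L^2(\mu^{\otimes k})$ with
$$\mathcal T(1,f_1,\dots,f_k)=\int f_1(\theta_1)\cdots f_k(\theta_k)\,\kappa\,d\mu^{\otimes k}.\tag{3.3}$$
Let $\omega$ be the complex measure obtained from $\kappa\mu^{\otimes k}$ by adjoining the coordinate $\theta_0=-(\theta_1+\dots+\theta_k)$. Its Fourier coefficients are the numbers $\mathcal T(e_{\mathbf j_0},\dots,e_{\mathbf j_k})$. Hence $\omega$ and $|\omega|$ are invariant under permutations of the $k+1$ coordinates.

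If $\omega\ne0$, normalize $|\omega|$ and condition on $\theta_3,\dots,\theta_k$. Almost surely, the conditional law of $(\theta_0,\theta_1,\theta_2)$ satisfies the hypotheses of Lemma 1. Thus $|\omega|(\theta_1\in S)=0$. By (3.3) and stationarity, $\mathcal T(e_{\mathbf j},f,f_2,\dots,f_k)=0$ for all $\mathbf j,f_2,\dots,f_k$. By symmetry and density, $\mathcal T(f,\cdot,\dots,\cdot)=0$.

So $E(X(f)\mid Z)$ is centered and orthogonal to every chaos of order at least two. Therefore $R(f)$ lies in the closed linear span of the $X_{\mathbf j}$. Since $e^{2\pi iX_{\mathbf j}/\delta}$ is a function of $Z$,
$$0=E\big[R(f)e^{2\pi iX_{\mathbf j}/\delta}\big]=\frac{2\pi i}\delta\,e^{-2\pi^2\rho(\mathbf 0)/\delta^2}E[R(f)X_{\mathbf j}]$$
for every $\mathbf j$. Hence $R(f)=0$. ∎

**Proposition 1** *Assume (A1). Let $v(\mu)=E\operatorname{Var}(X_{\mathbf 0}\mid X\bmod 1;\ X_{\mathbf j},\ \mathbf j\prec\mathbf 0)$.*

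1. *If $v(\mu)=0$, then $\mathsf H(\mu)=0$.*
2. *If $\mathsf H(\mu)=0$, then $\delta_c(\mu)\le1$.*

*Proof.* 1. Take $\delta=1$. Let $\varepsilon_k$ be the entropy of $X_{\mathbf 0}$ given the $Z_{\mathbf j}$ with $|\mathbf j|\le k$ and the $X_{\mathbf j}$ with $|\mathbf j|\le k$, $\mathbf j\prec\mathbf 0$. If $v(\mu)=0$, martingale convergence gives $\varepsilon_k\to0$. Expand $\mathsf H(X_\Lambda\mid Z_\Lambda)$ by the chain rule in lexicographic order. Every term is at most $\varepsilon_0<\infty$, and the terms at distance more than $k$ from the boundary are at most $\varepsilon_k$. Hence $\mathsf H(\mu)=0$.

2. We use a lattice form of the relation between entropy and mean square error [6]. Given $X_\Lambda\bmod\delta$, let $g'$ be a conditionally independent copy of $g$. Differentiating $\phi_\delta$ gives
$$E[\delta\,\partial_\delta\phi_\delta(g)]=-E\langle g',g'-g\rangle=-\mathcal E_\Lambda(\delta),\qquad \mathcal E_\Lambda(\delta):=E\|g-E(g\mid X_\Lambda\bmod\delta)\|^2 .$$
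Fubini's theorem applies because $E\|g'\|\|g'-g\|\le2d$. So (3.2) gives
$$\int_1^\infty\mathcal E_\Lambda(\delta)\frac{d\delta}\delta\le\mathsf H(\Sigma_\Lambda)=o(|\Lambda|).$$
By Fatou's lemma, $\liminf\mathcal E_\Lambda(\delta)/|\Lambda|=0$ for almost every $\delta>1$. Fix such a $\delta$.

Let $\nu$ be the spectral measure of the stationary field $R(e_{\mathbf j})$. For trigonometric polynomials $f$,
$$\int|f|^2d\nu=E|R(f)|^2\le\int|f|^2d\mu .$$
Hence $\nu\le\mu$, and the equality extends to all $f\in L^2(\mu)$.

We claim that $\nu$ is singular. Let $q=\min(1,d\nu/d\theta)$, and let $\Gamma$ be the covariance matrix on $\Lambda$ of the spectral density $q$. Put $\mathcal C=E\operatorname{Cov}(g\mid Z)$. Then
$$0\le\Gamma\le I,\qquad \Gamma\le B\mathcal CB^\top,\qquad \operatorname{tr}\mathcal C\le\mathcal E_\Lambda(\delta).$$
At most $\mathcal E_\Lambda(\delta)/\varepsilon$ eigenvalues of $\mathcal C$ exceed $\varepsilon$. So $\Gamma\le\varepsilon\Sigma_\Lambda$, as quadratic forms, on a subspace of at most that codimension. It follows that
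$$|\Lambda|\int q\,d\theta=\operatorname{tr}\Gamma\le\varepsilon\rho(\mathbf 0)|\Lambda|+\mathcal E_\Lambda(\delta)/\varepsilon .$$
This forces $q=0$. Thus $\nu$ is carried by a Lebesgue-null set $S$, and Lemma 2 gives $\nu(S)=E|R(1_S)|^2=0$. Hence $\mu$ is $\delta$-recoverable for almost every $\delta>1$. ∎

*Proof of Theorem 1.* If $\mu$ is $\delta$-recoverable, then $v(\mu/\delta^2)=0$. The formula for $\delta_c$ therefore follows from Proposition 1 by scaling.

Monotonicity gives $\delta_c(s)\le\delta_c(\mu)$. For the converse, let $S$ be a symmetric null set carrying the singular part of $\mu$. By Lemma 2, the field $X(e_{\mathbf j}1_S)$ is a function of $Z$. Subtracting it leaves a Gaussian field of spectral density $s$, known modulo $\delta$. Thus $\delta_c(\mu)\le\delta_c(s)$.

If $\sigma=0$, then (2.1) gives $v(\mu/\delta^2)=0$ for every $\delta$, so $\delta_c=0$. If $\sigma>0$ and $\delta>\delta_c$, then (2.4) gives
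$$\log(\sqrt{2\pi e}\,\sigma/\delta)=\mathsf h_\delta(\mu)\le\mathsf h(Z_{\mathbf 0}).$$
The right side is negative and continuous in $\delta\in(0,\infty)$. So $\delta_c\ge\sqrt{2\pi e}\,\sigma$. When $\delta_c$ is finite, letting $\delta\downarrow\delta_c$ shows that the inequality is strict. ∎

For the model (1.1), Szegő's integral thus separates two opposite behaviors of fine bins. The second statement below is elementary and is included for contrast.

**Corollary 1** *Assume (A1) and (A2).*

1. *Let $\delta>\delta_c$, which allows every $\delta>0$ when $\sigma=0$. For each $\varepsilon>0$ there are $k$ and a Borel function $\Phi$, not depending on $\vartheta$ or $\zeta$, such that*
$$\limsup_{|\mathbf i|\to\infty}P\big(\Phi((Z_{\mathbf i+\mathbf j})_{|\mathbf j|\le k})\ne X_{\mathbf i}\big)\le\varepsilon .$$
2. *If $\sigma>0$, $\hat{\mathbf n}\to\infty$ and $\delta^2\log\hat{\mathbf n}\to0$, then the total variation distance between $(Z_{\mathbf i})_{\mathbf i\in I_{\mathbf n}}$ and independent uniform variables tends to zero.*

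*Proof.* 1. Since $X^*_{\mathbf 0}$ is a function of $X^*\bmod\delta$, there is a continuous function $\varphi$ of finitely many $X^*_{\mathbf j}\bmod\delta$ with $P(|\varphi-X^*_{\mathbf 0}|\ge\delta/2)\le\varepsilon$. Apply $\varphi$ to the window around $\mathbf i$, and let $\Phi$ be the nearest point congruent to $X_{\mathbf i}$ modulo $\delta$. By (A2), that window of $X$ converges in law to the window of $X^*$ around $\mathbf 0$. The exceptional set is closed, so the portmanteau theorem applies.

2. Put $\tau=\sigma\inf(1+\zeta)>0$. Given the preceding $X_{\mathbf j}$, the error $Z_{\mathbf i}$ is a normal variable of variance at least $\tau^2/\delta^2$, reduced modulo one. Its $\chi^2$-divergence from the uniform law is at most $\sum_{k\ne0}e^{-4\pi^2k^2\tau^2/\delta^2}$. By convexity and the chain rule, the relative entropy of the whole sample is at most $\hat{\mathbf n}$ times this sum. That bound tends to zero, and Pinsker's inequality concludes. ∎

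### 3.2 The best constant

Theorem 1 leaves open whether a field with $\sigma>0$ can ever be recovered. The next result shows that the entropy bound can be approached by lowering any spectral density on a small set.

**Theorem 2** *Let $s$ be a spectral density on $\mathbb T^N$ with $\sigma(s)>0$, and let $\delta>0$. Then*
$$\sup\big\{\sqrt{2\pi e}\,\sigma(s'):\ s'\le s,\ \delta_c(s')\le\delta\big\}=\delta\,e^{\mathsf h_\delta(s)}.\tag{3.4}$$
*The supremum is unchanged if $\{s'\ne s\}$ is required to have measure below any given positive number. In particular, for every $N$, the infimum of $\delta_c/\sigma$ over bounded spectral densities with $\sigma>0$ equals $\sqrt{2\pi e}$.*

We cut narrow notches in $s$ at ever finer scales, in the spirit of the iterated codes of Elias [4]. The effect of one step is computed by Lindeberg's method, used for mutual information as in Korada and Montanari [12].

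**Lemma 3** *Let $(U_m,F_m)_{m\le M}$ be i.i.d., where $U_m$ is standard normal and $F_m$ is a random vector. Put $v=E\operatorname{Var}(U_1\mid F_1)$. Let $W=\Psi U+\xi$, where $\xi$ is an independent standard normal vector and the columns of the matrix $\Psi$ have norm at most $\eta$. There are absolute constants $\eta_0,C>0$ such that, for $\eta\le\eta_0$,*
$$\mathsf I(U;W\mid F)\ge\tfrac12\log\det(I+v\Psi\Psi^\top)-CM\eta^3 .$$

*Proof.* Subtract $E(U_m\mid F_m)$ from $U_m$. This does not change the information, and afterwards $Ee^{U_m^2/16}\le\sqrt2$. Replace the pairs one at a time by independent $N(0,v)$ variables with constant $F_m$. At the end, the information is $\frac12\log\det(I+v\Psi\Psi^\top)$. We show that each replacement changes it by $O(\eta^3)$.

In the identity
$$\mathsf I(U;W\mid F)=\mathsf I(U_m;W\mid F)+\mathsf I((U_j)_{j\ne m};W\mid F,U_m),$$
the last term does not depend on the law of the $m$-th pair. For the first term, fix $(F_j)_{j\ne m}$ and write $W=U_m\psi+W'$, where $\psi$ is the $m$-th column. With respect to the law of $W'$, the law of $x\psi+W'$ has density
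$$\ell_x=E\big(e^{x\langle\psi,\xi\rangle-x^2\|\psi\|^2/2}\mid W'\big).$$
Put $S=E(\langle\psi,\xi\rangle\mid W')$. Conditional expectation is a contraction, so $\|S\|_2\le\eta$ and
$$\|\ell_x-1\|_3\le C|x|\eta\,e^{Cx^2\eta^2},\qquad\|\ell_x-1-xS\|_2\le Cx^2\eta^2e^{Cx^2\eta^2}.$$

Let $\mathcal D(\ell)$ be the integral of $\ell\log\ell$ under the law of $W'$. For $y\ge0$ one has $|y\log y-(y-1)-\frac12(y-1)^2|\le|y-1|^3$. Hence
$$\mathcal D(\ell_x)=\tfrac12x^2\|S\|_2^2+O\big(\eta^3(1+x^4)e^{Cx^2\eta^2}\big).$$
Let $\bar\ell$ be the average of $\ell_x$ over the conditional law of $U_m$ given $F_m$. That law is centered, so $E\mathcal D(\bar\ell)\le E\|\bar\ell-1\|_2^2=O(\eta^4)$. For small $\eta_0$ we obtain
$$\mathsf I(U_m;W\mid F_m)=E\mathcal D(\ell_{U_m})-E\mathcal D(\bar\ell)=\tfrac12v\|S\|_2^2+O(\eta^3).$$
The same expansion holds after the replacement, with the same $S$. Averaging over $(F_j)_{j\ne m}$ concludes. ∎

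For $s'\le s$ with $\sigma(s')>0$, put $\Delta(s,s')=\log(\sigma(s)/\sigma(s'))$. Given $\varepsilon\in(0,1)$, write $s'\lhd s$ if
$$\mathsf H(s)-\mathsf H(s')\ge(1-\varepsilon)\Delta(s,s')\quad\text{and}\quad\operatorname{Leb}\{s'\ne s\}\le\varepsilon\Delta(s,s').\tag{3.5}$$
This relation is reflexive and transitive.

**Lemma 4** *If $\sigma(s)>0$ and $\mathsf H(s)>0$, there is $s'\lhd s$ with $\Delta(s,s')>0$.*

*Proof.* By Proposition 1, $v:=v(s)/\rho(\mathbf 0)$ lies in $(0,1]$. Choose $\gamma\in(0,1)$ so small that
$$\varepsilon\log(1/\gamma)\ge2\max(1,\log(1/v)).$$
For small $w>0$, let $\chi$ equal $\gamma$ on $[-w/2,w/2]\subset\mathbb T$ and $1$ elsewhere. Put $s_n(\theta)=s(\theta)\chi(n\theta_1)$, where $\theta_1$ is the first coordinate. Then $\Delta(s,s_n)=\Delta:=\frac w2\log(1/\gamma)$, and the second condition in (3.5) holds.

Let $G$ be the $M\times M$ Toeplitz matrix of $\chi$. Let $A_n$ be the union of the translates of $\Lambda$ by $0,n,\dots,(M-1)n$ along the first axis. When $n$ is a multiple of the side of $\Lambda$, the set $A_n$ tiles $\mathbb Z^N$.

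For bounded periodic $b$, the functions $b(n\theta_1)$ converge weak-star to $\int b$. So the covariance matrix of $s_n$ on $A_n$ converges to the invertible matrix $\Sigma_\Lambda\otimes G$. By (2.3), with $n$ running through the factorials,
$$\limsup_n\mathsf H(s_n)\le\frac{\mathsf H(\Sigma_\Lambda\otimes G)}{M|\Lambda|}.\tag{3.6}$$

To bound the right side, take $M$ independent copies of $X_\Lambda$, and let $\mathcal Z$ be all their values modulo one. Let $U_{\mathbf i}\in\mathbb R^M$ collect their normalized innovations at $\mathbf i$, in the lexicographic order of $\Lambda$. Put $\Psi=(G^{-1}-I)^{1/2}$. Since $\gamma I\le G\le I$, we have $\Psi^2\le(I-G)/\gamma$. So the columns of $\Psi$ have norm at most $(w/\gamma)^{1/2}$.

Let $W_{\mathbf i}=\Psi U_{\mathbf i}+\xi_{\mathbf i}$, with independent standard normal $\xi_{\mathbf i}$. Given $W$, the $U_{\mathbf i}$ are independent and Gaussian with covariance $(I+\Psi^2)^{-1}=G$. The $M$ copies then have conditional covariance $\Sigma_\Lambda\otimes G$. Therefore
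$$M\mathsf H(\Sigma_\Lambda)-\mathsf H(\Sigma_\Lambda\otimes G)=\mathsf I(U;W\mid\mathcal Z)\ge\sum_{\mathbf i\in\Lambda}\mathsf I\big(U_{\mathbf i};W_{\mathbf i}\mid\mathcal Z,(U_{\mathbf j})_{\mathbf j\prec\mathbf i}\big).$$
Lemma 3 applies to each term. Its variance parameter is at least $v$, because we condition on less than in the definition of $v(s)$, and innovation variances are at most $\rho(\mathbf 0)$. By (2.2) in dimension one, as $M\to\infty$,
$$\frac1M\log\det(I+v\Psi^2)=\frac1M\log\frac{\det(G+v(I-G))}{\det G}\to w\log\frac{\gamma+v(1-\gamma)}\gamma\ge w\log\frac v\gamma .$$
Letting $M$ and then $\Lambda$ tend to infinity in (3.6) gives
$$\limsup_n\mathsf H(s_n)\le\mathsf H(s)-(1-\varepsilon/2)\Delta+C(w/\gamma)^{3/2}.$$
For small $w$, the last term is less than $\varepsilon\Delta/2$. Take $s'=s_n$ with $n$ large. ∎

*Proof of Theorem 2.* By scaling, let $\delta=1$. Suppose that $s'\le s$, $\sigma(s')>0$ and $\delta_c(s')\le1$. For $0<t<1$ we have $\mathsf H(ts')=0$, so (2.4) gives
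$$\log\big(\sqrt{2\pi et}\,\sigma(s')\big)=\mathsf h_1(ts')\le\mathsf h_1(s).$$
This proves the upper bound in (3.4).

For the lower bound, note that $s'\lhd s$ implies $\Delta(s,s')\le\mathsf H(s)/(1-\varepsilon)$. Starting from $s^{(1)}=s$, choose $s^{(j+1)}\lhd s^{(j)}$ so that $\log\sigma(s^{(j+1)})$ is within $1/j$ of its infimum over all such choices. Let $s^{(\infty)}$ be the decreasing limit. Monotone convergence and the monotonicity of $\mathsf H$ show that $s^{(\infty)}\lhd s^{(j)}$ for every $j$.

By transitivity and the choice of the sequence, no $s'\lhd s^{(\infty)}$ has $\Delta(s^{(\infty)},s')>0$. Lemma 4 gives $\mathsf H(s^{(\infty)})=0$, and Proposition 1 gives $\delta_c(s^{(\infty)})\le1$. By (3.5) and (2.4),
$$\log\big(\sqrt{2\pi e}\,\sigma(s^{(\infty)})\big)\ge\mathsf h_1(s)-\frac{\varepsilon\,\mathsf H(s)}{1-\varepsilon},\qquad\operatorname{Leb}\{s^{(\infty)}\ne s\}\le\frac{\varepsilon\,\mathsf H(s)}{1-\varepsilon}.$$
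Letting $\varepsilon\to0$ proves the first two claims.

Finally, take $s$ constant. As this constant tends to infinity, $\mathsf h_1(s)=\mathsf h(Z_{\mathbf 0})\to0$. Together with Theorem 1, this gives the last claim. ∎

### 3.3 An explicit transition

**Theorem 3** *Assume (A1), with $\mu=s\,d\theta$.*

1. *Suppose that $s(\theta)\le C_0\exp(-c_0|\theta-\theta_0|^{-\beta})$ on $\mathbb T^N$, for some $\theta_0$ and some $C_0,c_0,\beta>0$. Then there is $d_0<\infty$ with the following property. For any known $\vartheta,\zeta$ with $0<|1+\zeta|\le\delta/d_0$, the field $X^*$ is almost surely a function of the rounding errors of (1.1). In particular, $\delta_c\le d_0$.*
2. *If $\int|p|^2/s\,d\theta<\infty$ for a nonzero trigonometric polynomial $p$ with integer coefficients, then $\delta_c=\infty$.*

*Proof.* 1. We may assume $\beta\le1$. Let $X'$ be a conditionally independent copy of $X^*$ given $Z$, and put $D=X^*-X'$. We must show that $D=0$.

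At each site, either $D_{\mathbf i}=0$ or $|D_{\mathbf i}|\ge d_0$, and we take $d_0\ge1$. For finitely supported real $f$, put $D(f)=\sum f(\mathbf i)D_{\mathbf i}$ and $Q(f)=\int|\hat f|^2s\,d\theta$. The Cauchy–Schwarz inequality gives $Ee^{D(f)}\le e^{2Q(f)}$. Hence, for $x>0$,
$$P(D(f)\ge x)\le\exp(-x^2/(8Q(f))).\tag{3.7}$$
We use test functions to show that the support of $D$ can rarely be sparse near one of its points. A multi-scale argument of the kind used in percolation then shows that the support is empty.

*Test functions.* For a large integer $T$, put $w=T^{-1/4}$, $m=\lfloor T^{\beta/8}\rfloor$ and $q=4m+2N+2$. Let $A$ be a set of at most $m$ nonzero sites of $[-T,T]^N$. For $\mathbf j\in A$, choose $k(\mathbf j)$ with $j_{k(\mathbf j)}\ne0$. With $\operatorname{sinc}x=(\sin x)/x$, define
$$\Psi_A(\mathbf l)=\cos(2\pi\langle\mathbf l,\theta_0\rangle)\prod_{\mathbf j\in A}\Big(1-\frac{l_{k(\mathbf j)}}{j_{k(\mathbf j)}}\Big)\prod_{k=1}^N\operatorname{sinc}^q\Big(\frac{2\pi wl_k}q\Big).$$
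This function equals $1$ at $\mathbf 0$, vanishes on $A$, and is bounded by $(1+T)^m$ on $[-T,T]^N$. For large $T$ we have $q/(2\pi w)\le\sqrt T$, so
$$|\Psi_A(\mathbf l)|\le|\mathbf l|^{2m-q/2}=|\mathbf l|^{-N-1}\qquad(|\mathbf l|>T).$$
By Poisson summation, its Fourier series is supported within distance $w$ of $\pm\theta_0$. There $s\le C_0\exp(-c_0T^{\beta/4})$.

Let $\psi_A$ be the restriction of $\Psi_A$ to $[-T,T]^N$. Let $f$ be a sum of $r$ functions $\pm\psi_{A_{\mathbf i}}(\cdot-\mathbf i)$ with distinct centers. Write each $\psi_A$ as $\Psi_A$ minus its tail, and apply Young's inequality to the envelopes above. This gives
$$Q(f)^{1/2}\le C\sqrt r\,\Big[T^N(1+T)^me^{-c_0T^{\beta/4}/2}+\frac1T\Big]\le\frac{C\sqrt r}T.\tag{3.8}$$

*Induction on scales.* Fix an integer $b\ge8(N+1)/\beta$ and put $J=5b$. Let $T_{j+1}=T_j^b$, with $T_0$ a large integer. We claim that, for every finite set $S$ of sites at mutual distances greater than $3T_j$,
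$$P(D_{\mathbf i}\ne0\text{ for all }\mathbf i\in S)\le T_{j+1}^{-2N|S|}.\tag{3.9}$$
For $j=0$, apply (3.7) to the $2^{|S|}$ sign patterns on $S$. The probability is at most $(2e^{-d_0^2/(8C_0)})^{|S|}$. This proves (3.9) if $d_0$ is chosen large after $T_0$.

Assume (3.9) at level $j$, put $T=T_{j+1}$, and let $S$ be nonempty with mutual distances greater than $3T$. Call $\mathbf i\in S$ *crowded* if $D$ is nonzero at more than $m$ other sites within distance $T$ of $\mathbf i$.

Since $m\ge T_j^{N+1}\ge J(6T_j+1)^N$, a crowded site has $J$ such neighbors at mutual distances greater than $3T_j$. Neighbors of different sites of $S$ are also that far apart. By (3.9), the probability that $r$ given sites are crowded is at most
$$\big((2T+1)^NT^{-2N}\big)^{Jr}\le(3/T)^{NJr}.$$

If $\mathbf i$ is not crowded, then $D(\psi_A(\cdot-\mathbf i))=D_{\mathbf i}$ for one of at most $(2T+1)^{Nm}$ sets $A$. By (3.7) and (3.8), the probability that $r$ given sites are all uncrowded with $D_{\mathbf i}\ne0$ is at most
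$$\big(2(2T+1)^{Nm}e^{-cT^2}\big)^r\le(3/T)^{NJr}.$$

On the event in (3.9), one of the two cases occurs at $r=\lceil|S|/2\rceil$ sites or more. Its probability is therefore at most
$$2^{|S|+1}(3/T)^{NJ|S|/2}\le T^{-2Nb|S|}=T_{j+2}^{-2N|S|},$$
provided $T_0$ is large. This proves (3.9) for all $j$. Taking a single site and letting $j\to\infty$ gives $D=0$ almost surely.

2. The integrability condition puts the coefficient sequence of $p$ in the Cameron–Martin space of $X^*$. Adding $\delta$ times this sequence gives a field with an equivalent law and the same rounding errors. A recovery map would have to return both fields, which is impossible. ∎

Theorems 1 and 3 give the following picture, for every $N\ge1$. In the first line one takes for $p$ a high power of $1-e^{2\pi i\theta_1}$.

| Spectral density | Critical width |
|---|---|
| $\lvert\theta\rvert^{\beta}$, $\beta\ge0$ | $\delta_c=\infty$ |
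| $\exp(-\lvert\theta\rvert^{-\beta})$, $0<\beta<N$ | $0<\delta_c<\infty$ |
| $\exp(-\lvert\theta\rvert^{-\beta})$, $\beta\ge N$ | $\delta_c=0$ |

We do not decide whether recovery holds at $\delta=\delta_c$, and we do not have an explicit spectral characterization of $\delta_c<\infty$.
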